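# Solving Zero-Sum Markov Games with Continuous State at the Minimax Cost via Clipped Dynamic Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou et al. [2024] give an $\tilde O(\frac{1}{(1-\gamma)^3\epsilon})$ iteration bound for continuous-state zero-sum Markov games with known bounded dynamics and Gaussian noise, under three further regularity conditions. We determine which transition laws make such games solvable, and at what cost. To any family of next-state laws we attach a *design number* $\mathcal N(\delta)$. For a fixed discount factor, a natural policy gradient method finds an $\epsilon$-Nash equilibrium with $\tilde O(|\mathcal A|\,\mathcal N(\Theta(\epsilon)))$ training calls to the model, and we prove a lower bound of the same form for every nontrivial atomless family. For Gaussian noise we find the exact exponent of this cost, jointly in the dimension, the signal-to-noise ratio and the accuracy. At a fixed signal-to-noise ratio, the method takes $\tilde O(\frac{1}{(1-\gamma)\epsilon})$ iterations and an optimal $\tilde\Theta(\frac{|\mathcal A|}{(1-\gamma)^2\epsilon^2})$ calls in every dimension. A variant handles unknown dynamics that are merely bounded and measurable.

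## 1 Introduction

In a two-player zero-sum Markov game, two players act simultaneously and have opposite interests in a discounted sum of rewards. For finite games, the number of states governs the cost of finding an equilibrium. For continuous games, some other quantity must take its place.

Zhou et al. [2024] study known dynamics $s'=f(s,a,b)+\xi$ on $\mathbb R^d$, with $\|f\|\le c_f$ and $\xi\sim \mathsf N(0,\sigma^2I_d)$. Write $H=1/(1-\gamma)$ and $R=c_f/\sigma$. Their Proposition 1 states that their algorithm, SDEPO, reaches a one-sided $\epsilon$-equilibrium in $\tilde O(H^3/\epsilon)$ iterations. It assumes eigenvalue bounds $\Upsilon_1,\Upsilon_2$ under all stationary distributions and linearly independent features. It also assumes a floor on action probabilities, which they can replace by forced exploration.

Each iteration evaluates a policy with $m$ features. Their Theorem 1 guarantees evaluation error $\epsilon$ with a sample size of order
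$$n_{\rm SDEPO}=\tilde g_\alpha^{12}m^6H^2/(\Upsilon_1^4\Upsilon_2^2\epsilon^2).$$
Here $\tilde g_\alpha$ is a worst-case density ratio, which grows like $e^{(1+o(1))R\sqrt d}$ for fixed $R$ even when optimally tuned. No lower bound is given.

This paper identifies the quantity that replaces the number of states. We attain it with Clipped Embedding Policy Optimization (CEPO).

| Reference | Setting | Iterations | Training cost |
|---|---|---|---|
| Zhou et al. [2024] | Gaussian, extra conditions | $\tilde O(H^3/\epsilon)$ | $n_{\rm SDEPO}$ per iteration |
| Theorem 2 | Any family | $\tilde O(h^2H/\epsilon)$ | $\tilde O\big(hA\,\mathcal N(\frac{\epsilon}{500hH})\big)$ |
| Corollary 2(i) | Gaussian, $R$ fixed | $\tilde O(H/\epsilon)$ | $\tilde\Theta(AH^2/\epsilon^2)$ |
| Corollary 2(ii) | Gaussian, $\gamma$ fixed | $\tilde O(1/\epsilon)$ | $\tilde\Theta(Ae^{(1+o(1))\Psi})$ |
| Corollary 3 | Gaussian, $R$ fixed, $f$ unknown | $\tilde O(H/\epsilon)$ | $\tilde O(dAH^2/\epsilon^2)$ |

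Table 1: Here $A=|\mathcal A|$, $h\le H$ is a mixing horizon, and $\Psi=\Psi(\log\frac1\epsilon)$ is given in (3). The symbol $\tilde\Theta$ indicates a matching lower bound.

Our contributions are as follows.

1. **A characterization for arbitrary noise.** One number, $\mathcal N(\delta)$, replaces all the assumptions of Zhou et al. Upper and lower bounds in terms of it hold for each family separately. The cost is linear in $A$, although each stage game has $A^2$ entries. The guarantee is two-sided and has no approximation floor.
2. **The exact Gaussian exponent.** At moderate accuracy, $\Psi$ is asymptotic to the Shannon capacity $\frac d2\log(1+R^2/d)$. In high dimension it has a phase transition at $\epsilon=e^{-R^2/2}$.
3. **Fewer iterations, also for unknown dynamics.** For fixed $R$, the iteration bound improves by a factor $H^2$. It persists when only a simulator is available, with no function class for $f$ or $r$.

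### 1.1 Related works

**Finite games.** Cen et al. [2021] obtain $\tilde O(H^3/\epsilon)$ iterations with exact gradients. Li et al. [2022] obtain optimal sample complexity, linear in $A$, for finite-horizon tabular games. On finite state spaces our horizon dependence is worse than theirs. For matrix games, cost linear in $A$ goes back to Grigoriadis and Khachiyan [1995], and Karmarkar et al. [2026] need only $\tilde O(\epsilon^{-2/3})$ exact matrix-vector products. Our stage solver is the stochastic mirror-prox method of Juditsky et al. [2011].

**Continuous state spaces.** The closest work is Zhou et al. [2024], which builds on Ren et al. [2023]. Li et al. [2026] obtain $\tilde O(\epsilon^{-2})$ samples for continuous-state games, up to a function approximation error. Mavroforas and Roosta [2026] learn Gaussian games from one trajectory when the drift lies in a reproducing kernel Hilbert space. Importance-weighted dynamic programming on random states is due to Rust [1997]; see also Belomestny and Schoenmakers [2024]. We know of no earlier matching bounds for a general transition family, or for the Gaussian exponent.

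**Borrowed techniques.** We use clipped importance weights [Ionides, 2008] and multilevel Monte Carlo [Giles, 2008], which Meunier et al. [2025] apply to regularized MDPs. Taking envelopes of iterates is a device from nonlinear Perron–Frobenius theory [Gaubert and Gunawardena, 2004]. The design number is related to coverability [Xie et al., 2023], and our lower bound follows the design-based change of measure of Soare et al. [2014]. The Gaussian calculation uses the cones of Shannon [1959]. Its answer has the form of the soft-covering exponent of Yagli and Cuff [2019].

## 2 Background and Preliminaries

Section 2.1 defines the game and the cost of solving it. Section 2.2 defines the design number. Throughout, $\tilde O$ hides polylogarithmic factors, $P\Delta=\int\Delta\,dP$, $\operatorname{sp}(g)=\sup g-\inf g$, and $\operatorname{clip}_t$ is projection onto $[-t,t]$.

### 2.1 Simultaneous-Move Markov Games

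The state space $\mathcal S$ is standard Borel, and all functions are Borel. Both players have the action set $\mathcal A$, of finite size $A\ge2$, and $\gamma\in(0,1)$. Let $\mathcal P=\{P_u\}_{u\in\mathcal U}$ be a known measurable family of laws on $\mathcal S$.

**Assumption 1.** *A call to the model at $(s,a,b)$ returns an independent pair $(\hat r,\hat u)\in[-1,1]\times\mathcal U$ such that $r(s,a,b)=\mathbb E\hat r$ and $\mathbb P(\cdot|s,a,b)=\mathbb EP_{\hat u}$.*

The model is *exact* if the pair is deterministic. After rescaling to $\sigma=1$, the setting of Zhou et al. is the exact model $\hat u=f(s,a,b)$ for the family
$$\mathcal G_{d,R}=\{\mathsf N(u,I_d):\|u\|\le R\}.$$

Player 1 maximizes $\mathbb E\sum_t\gamma^tr(s_t,a_t,b_t)$, and player 2 minimizes it. Let $V^*$ be the value of the game. For stationary policies $\overline\pi,\underline\pi$, let $V^{\overline\pi,*}\le V^*\le V^{*,\underline\pi}$ be their values against best responses.

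A *learner* first makes at most $n\ge1$ adaptive training calls at arbitrary triples, without being told the initial state. It then returns a randomized procedure for each player. Given a state $s$, the procedure may call the model at $s$ only, and it outputs an action. SDEPO also has this form, since its policies evaluate features of $f(s,\cdot,\cdot)$ and $r(s,\cdot,\cdot)$.

Run with fresh randomness at each step, the procedures define stationary policies. The learner is *$\epsilon$-accurate* if, for every game in the class considered,
$$\mathbb E\big[V^{*,\underline\pi}(s)-V^{\overline\pi,*}(s)\big]\le\epsilon\qquad\text{for every }s\in\mathcal S.\tag{1}$$
The expectation is over training. This implies the one-sided criterion of Zhou et al. in expectation, for every initial distribution.

Define
$$\rho=\sup_{u,u'}\operatorname{TV}(P_u,P_{u'}),\qquad h=\frac1{1-\gamma\rho}\le H.$$
For $\mathcal G_{d,R}$ we have $\rho=2\Phi(R)-1$, where $\Phi$ is the standard normal distribution function. Hence $h\le1/(2\Phi(-R))$.

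### 2.2 Designs and the design number

**Definition 1.** *Let $\delta\in(0,1)$. A probability measure $\nu$ is an $(N,\delta)$-design for $\mathcal P$ if every $\Delta:\mathcal S\to[0,1]$ satisfies*
$$\nu(\Delta^2)\le 1/N\quad\Longrightarrow\quad\sup_uP_u\Delta\le\delta.$$
*The design number $\mathcal N(\delta)$ is the infimum of the $N$ for which a design exists, with $\inf\emptyset=\infty$.*

In words, a perturbation too small to detect with $N$ samples from $\nu$ must be negligible under every transition. Constant functions show that $\mathcal N(\delta)\ge\delta^{-2}$. If $dP_u/d\nu\le G$ for all $u$, Cauchy–Schwarz gives $\mathcal N(\delta)\le G/\delta^2$. The constant $\tilde g_\alpha$ is such a $G$.

## 3 Policy Optimization with Clipped Dynamic Embedding

We turn a design into features, estimate Bellman updates from finitely many features, and assemble these updates into CEPO.

### 3.1 Clipped Dynamic Embedding

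Fix an $(N,\delta)$-design $\nu$. Let $dP_u/d\nu$ be a jointly measurable density of the absolutely continuous part of $P_u$, and set
$$w_u(s)=\min\Big\{\frac{dP_u}{d\nu}(s),\,N\delta\Big\}.$$

**Lemma 1.** *For every $u$, the measure $P_u-w_u\nu$ is nonnegative with mass at most $\delta$, and $\nu(w_u^2)\le N\delta^2$.*

A *critic* is a bounded function $g:\mathcal U\to\mathbb R$. With $\operatorname{val}$ denoting the value of a matrix game, put
$$Q_g(s,a,b)=\mathbb E[\hat r+\gamma g(\hat u)],\qquad V_g(s)=\operatorname{val}Q_g(s,\cdot,\cdot),\qquad \mathcal Tg(u)=P_uV_g.$$
If $|g|\le3h$, one model call gives an unbiased sample in $[-1,1]$ of an entry of $M_g(s)=Q_g(s,\cdot,\cdot)/(4h)$.

### 3.2 Finite-dimensional multilevel Embedding

For a matrix $M$ and mixed strategies $z=(x,y)$, let $F(z)=(-My,M^\top x)$. The estimate $\hat F(z)$ averages $T$ fresh entry samples separately for each coordinate, drawing the opposing action from $y$ or $x$. The natural policy gradient step $\operatorname{NPG}(c,G)$ multiplies $c$ coordinatewise by $e^{-G/2}$ and normalizes each player's block.

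> **Algorithm 1: Stage solver** (input: $M$, $T$)
>
> 1. Let $c_1$ be the pair of uniform strategies.
> 2. For $j=1,\dots,T$, set $z_j=\operatorname{NPG}(c_j,\hat F(c_j))$ and $c_{j+1}=\operatorname{NPG}(c_j,\hat F(z_j))$.
> 3. Return $(\bar x,\bar y)=\frac1T\sum_jz_j$ and the mean $\hat v_T$ of $T^2$ entry samples with actions drawn from $\bar x\times\bar y$.

Solving every sampled stage game to accuracy $\delta$ would multiply the cost by $\delta^{-2}$. We therefore solve many games coarsely and only a few accurately.

Let $J\ge0$ be the least integer with $20\Lambda2^{-J}\le\delta$, where $\Lambda=\log(12A\,8^J)$. For a failure probability $\beta$, put
$$\delta_1=\frac\delta{J+1},\qquad S_\ell=N\delta^2(60\Lambda)^24^{-\ell},\qquad n_\ell=\Big\lceil\frac{11S_\ell}{\delta_1^2}\log\frac{2(J+1)}\beta\Big\rceil.$$

> **Algorithm 2: Multilevel evaluation** (input: a critic with $|g|\le3h$)
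>
> 1. For $0\le\ell\le J$ and $1\le i\le n_\ell$, draw $s_{\ell i}\sim\nu$ independently.
> 2. Using independent runs of Algorithm 1 on $M_g(s_{\ell i})$, compute $Y_{0i}=\hat v_1$, and $Y_{\ell i}=\hat v_{2^\ell}-\hat v_{2^{\ell-1}}$ for $\ell\ge1$.
> 3. Return the function
> $$\hat{\mathcal T}g(u)=4h\sum_{\ell=0}^J\frac1{n_\ell}\sum_{i=1}^{n_\ell}\operatorname{clip}_{S_\ell/\delta_1}\big(w_u(s_{\ell i})Y_{\ell i}\big).$$

An *iteration* is one pass through the loop of Algorithm 1, performed in parallel at all sampled states. This matches SDEPO, where one iteration updates the policies at all states.

### 3.3 Policy Optimization with the Embedding

Fix $u_0\in\mathcal U$ and set
$$\delta=\frac{\epsilon}{500hH},\quad K=\lceil h\log(1/\delta)\rceil,\quad\beta=\frac\delta{2KA^2N},\quad\eta=18h\delta,\quad\zeta=5h\eta.$$

> **Algorithm 3: CEPO**
>
> 1. Set $g_0=0$. For $k=0,\dots,2K-1$, run Algorithm 2 on $g_k$ and set
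> $$\lambda_k=\hat{\mathcal T}g_k(u_0),\qquad g_{k+1}=\operatorname{clip}_{3h}(\hat{\mathcal T}g_k-\lambda_k).$$
> 2. Find the unique offsets $o_K,\dots,o_{2K}$ with $o_{k+1}=\gamma o_k+\lambda_k$ and $o_{2K}=o_K$. Define
> $$g^+=\max_{0\le j<K}\big(g_{K+j}+o_{K+j}+\tfrac{j\zeta}K\big),\qquad g^-=\min_{0\le j<K}\big(g_{K+j}+o_{K+j}-\tfrac{j\zeta}K\big).\tag{2}$$
> 3. To act at $s$, player 1 runs Algorithm 1 with $T=2^J$ on $M_{g^+-g^+(u_0)}(s)$ and draws from $\bar x$. Player 2 does the same with $g^-$ and draws from $\bar y$.

The centered envelopes are bounded by $3h$, because every $g_k$ is bounded by $3h$ and vanishes at $u_0$.

## 4 Theoretical Results

We first bound the errors of the two subroutines and then give the convergence guarantee. The lower bound and the Gaussian case follow. All proofs are in the appendices.

**Lemma 2.** *Suppose the entry samples are independent, unbiased and in $[-1,1]$. Algorithm 1 uses at most $5AT^2$ of them. Both the duality gap of $(\bar x,\bar y)$ and $\hat v_T-\operatorname{val}M$ have $L^2$ norm at most $20\log(12AT^3)/T$.*

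**Theorem 1.** *Let $|g|\le3h$. For each $u$, with probability at least $1-\beta$,*
$$|\hat{\mathcal T}g(u)-\mathcal Tg(u)|\le12h\delta.$$
*Algorithm 2 takes $2^J=O(\delta^{-1}\log(A/\delta))$ iterations and $O(AN\Lambda^5\log(\Lambda/\beta))$ model calls.*

**Theorem 2 (upper bound).** *Let $0<\epsilon\le H$, and let $\nu$ be an $(N,\frac{\epsilon}{500hH})$-design. Under Assumption 1, CEPO is $\epsilon$-accurate. It uses*
$$O\Big(\frac{h^2}{(1-\gamma)\epsilon}\log^2\frac{A}{\delta}\Big)\ \text{iterations}\qquad\text{and}\qquad O\big(hAN\log^7(AN)\big)\ \text{training calls}.$$
*If both players use a single iterate $g_k$, $K\le k<2K$, in place of the envelopes, then (1) holds with $h\epsilon$ in place of $\epsilon$.*

The last statement is last-iterate convergence in the outer index, as in Zhou et al. Acting at one state costs $\tilde O(A/\delta^2)$ further calls. Each $g_k$ is evaluated using $\tilde O(N)$ features.

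**Remark.** With an exact model, Algorithm 1 can be replaced by the solver of Karmarkar et al. [2026, Theorem 1.1], which reaches duality gap $t$ with $\tilde O(t^{-2/3})$ matrix-vector products. Our accuracy proof uses only the error bounds of Lemma 2. This variant therefore takes $\tilde O(h^{5/3}(H/\epsilon)^{2/3})$ successive gradient evaluations, at the price of $A^2$ calls per sampled state.

The design number is also necessary.

**Theorem 3 (lower bound).** *Let $\mathcal P$ consist of atomless laws, with $\rho>0$. Suppose a learner with $n$ training calls is $\epsilon$-accurate on all exact models over $\mathcal P$.*

*(a) If $\delta=32\epsilon/\gamma<\rho$, then $n\ge2^{-14}\rho^2A\,\mathcal N(\delta)$.*

*(b) If $|\mathcal P|\le A$ and $\delta=32\epsilon/(\gamma H)<\rho$, then $n+AH\ge2^{-14}\rho^2A\,\mathcal N(\delta)$. This holds even if accuracy is required at only one state, known in advance.*

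Part (b) also applies to finite subfamilies of a larger family. For fixed $\gamma$ and $\rho$, Theorems 2 and 3 determine the optimal cost up to logarithmic factors and a constant rescaling of $\epsilon$. They also settle which kinds of additive noise are admissible.

**Corollary 1.** *Let $\xi$ be atomless on $\mathbb R^d$, let $c_f>0$, and let $\mathcal P$ consist of the laws of $u+\xi$ with $\|u\|\le c_f$. Accurate learners exist for every $\epsilon>0$ if and only if $\xi$ has a Lebesgue density. For Gaussian noise and any unbounded set of means, none exists for small $\epsilon$.*

For the Gaussian family and $R,L>0$, define
$$\Psi(L)=\min_{p\ge2,\ \theta\ge1}\Big\{pL+\frac{pR^2}{2(p\theta-1)}+\frac d2\Big[\log\theta+(p-1)\log\frac{(p-1)\theta}{p\theta-1}\Big]\Big\}.\tag{3}$$

**Theorem 4.** *At the minimizing $\theta$, the law $\mathsf N(0,\theta I_d)$ is an $(e^{\Psi(L)},e^{-L})$-design for $\mathcal G_{d,R}$. Conversely,*
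$$\log\mathcal N\big(e^{-L-4\sqrt L-3}\big)\ge\Psi(L)-\sqrt{\Psi(L)}.$$
*Let $\mathsf C=\frac d2\log(1+R^2/d)$. Then $\Psi(L)\ge\mathsf C+2L$, and $\Psi(L)\le(\sqrt{\mathsf C}+\sqrt L)^2$ when $L\le\mathsf C$. Moreover,*
$$\frac{\Psi_\infty(L)}{1+8R^2/d}\le\Psi(L)\le\Psi_\infty(L):=\begin{cases}(R/\sqrt2+\sqrt L)^2,&L\le R^2/2,\\ R^2+2L,&L\ge R^2/2.\end{cases}$$

**Corollary 2.** *Let $n^*$ be the least number of training calls of an $\epsilon$-accurate learner for exact models over $\mathcal G_{d,R}$.*

*(i) Fix $R>0$. For all $d$, $A$, $\gamma\ge1/2$ and sufficiently small $\epsilon$,*
$$n^*=\tilde\Theta\Big(\frac{A}{(1-\gamma)^2\epsilon^2}\Big).$$
*CEPO attains this cost in $\tilde O(\frac1{(1-\gamma)\epsilon})$ iterations. The constants depend only on $R$.*

*(ii) Fix $\gamma$, and let $L=\log(1/\epsilon)\to\infty$. Uniformly in $d$, $A$ and $R\ge1$,*
$$\log(n^*/A)=\big(1+O(L^{-1/2})\big)\Psi(L)+O(\log\log 4A),$$
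*and CEPO attains this exponent.*

## 5 A variant of CEPO for unknown dynamics

Suppose $f$ and $r$ are unknown, with $\|f\|\le R$. A simulator returns an unbiased reward in $[-1,1]$ and a next state $f(s,a,b)+\xi$, where $\xi\sim\mathsf N(0,I_d)$.

Accurate estimates of $f$ are unnecessary. If $\bar s$ averages $m$ simulated next states, then
$$\mathsf N(f(s,a,b),I_d)=\mathbb E\,\mathsf N\big(\bar s,(1-1/m)I_d\big).\tag{4}$$
The estimation error can thus be treated as part of the transition noise.

**Corollary 3.** *With simulator access during both training and execution, the bounds of Theorem 2 for $\mathcal G_{d,R+1}$ at accuracy $\epsilon/2$ give an $\epsilon$-accurate learner. Each model call is replaced by $O(d+R+\log(H/\epsilon))$ simulated transitions. For fixed $R$, training takes $\tilde O(H/\epsilon)$ iterations and $\tilde O(dAH^2/\epsilon^2)$ transitions.*

## 6 Conclusion

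The design number plays the role of the number of states in continuous-state zero-sum games. It decides solvability for atomless families, gives the optimal cost at fixed discount, and has an explicit exponent for Gaussian noise. Our bounds do not match in $h$ when $\gamma$ and $\rho$ both tend to one. That case remains open, as does an implementation whose running time is linear rather than quadratic in $N$.

## A Derivation of Clipped Dynamic Embedding

*Proof of Lemma 1.* Nonnegativity is immediate. Let $m_u$ be the mass of $P_u-w_u\nu$. Put $\Delta=w_u/(N\delta)$, redefined as $1$ on a $\nu$-null set carrying the singular part of $P_u$. The measure $P_u-w_u\nu$ is carried by $\{\Delta=1\}$. With $z=N\nu(\Delta^2)$, it follows that
$$P_u\Delta=m_u+\nu(w_u\Delta)=m_u+\delta z.$$

If $z>1$, the design property applied to $\Delta/\sqrt z$ gives $\delta\sqrt z\le\delta$, a contradiction. Hence $z\le1$, which is the inequality $\nu(w_u^2)\le N\delta^2$. The design property applied to $\Delta$ now gives $m_u\le\delta$. ∎

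## B Error analysis for the stage solver

*Proof of Lemma 2.* The sample count is $4AT^2+T^2$. Use the norm $\|(x,y)\|^2=\|x\|_1^2+\|y\|_1^2$, its dual norm $\|\cdot\|_*$, and the KL divergence summed over the two blocks. In these norms $F$ is 1-Lipschitz.

For $z^+=\operatorname{NPG}(c,G)$ and any $z$,
$$\tfrac12\langle G,z^+-z\rangle=\mathrm{KL}(z\|c)-\mathrm{KL}(z\|z^+)-\mathrm{KL}(z^+\|c).$$
Apply this to both updates, with comparator $c_{j+1}$ in the first. Adding the identities gives
$$\begin{aligned}\tfrac12\langle\hat F(z_j),z_j-z\rangle={}&\mathrm{KL}(z\|c_j)-\mathrm{KL}(z\|c_{j+1})\\&+\tfrac12\langle\hat F(z_j)-\hat F(c_j),z_j-c_{j+1}\rangle-\mathrm{KL}(c_{j+1}\|z_j)-\mathrm{KL}(z_j\|c_j).\end{aligned}$$

Let $\xi_j=\hat F(z_j)-F(z_j)$ and $\xi_j'=\hat F(c_j)-F(c_j)$. By Pinsker's and Young's inequalities, the second line is at most
$$\tfrac18\|\hat F(z_j)-\hat F(c_j)\|_*^2-\tfrac12\|z_j-c_j\|^2\le\tfrac38(\|\xi_j\|_*^2+\|\xi'_j\|_*^2).$$
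Summing over $j$ and maximizing over $z$ yields
$$T\operatorname{gap}(\bar x,\bar y)\le4\log A+\tfrac34\sum_j(\|\xi_j\|_*^2+\|\xi'_j\|_*^2)+\max_z\sum_j\langle\xi_j,z-z_j\rangle.$$

Put $\Lambda_T=\log(12AT^3)$. Conditionally on the past, the coordinates of each noise vector are independent, centered and sub-Gaussian with variance proxy $1/T$. We use three events.

- All squared noise coordinates are at most $2\Lambda_T/T$, except with probability $8ATe^{-\Lambda_T}$. The middle term is then at most $6\Lambda_T$.
- For each player and pure comparator, that player's part of the last sum has variance proxy at most $2$. So the last term is at most $4\sqrt{\Lambda_T}$, except with probability $2Ae^{-\Lambda_T}$.
- We have $|\hat v_T-\bar x^\top M\bar y|\le\sqrt{2\Lambda_T}/T$, except with probability $2e^{-\Lambda_T}$.

Since $|\bar x^\top M\bar y-\operatorname{val}M|$ is at most the gap, both errors are at most $16\Lambda_T/T$ with probability at least $1-T^{-2}$. Both are always at most $2$. Their $L^2$ norms are therefore at most $(16\Lambda_T+2)/T\le20\Lambda_T/T$. ∎

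## C Error analysis for multilevel evaluation

*Proof of Theorem 1.* Fix $u$. Lemma 2 gives $\mathbb E[Y_{\ell i}^2\mid s_{\ell i}]\le(60\Lambda)^24^{-\ell}$. By Lemma 1, the variable $X=w_u(s_{\ell i})Y_{\ell i}$ satisfies $\mathbb EX^2\le S_\ell$.

Since $(|x|-t)_+\le x^2/(4t)$, clipping at $t=S_\ell/\delta_1$ changes its mean by at most $\delta_1/4$. By Bernstein's inequality, the clipped average deviates from its mean by more than $\delta_1/2$ with probability at most
$$2\exp\Big(-\frac{n_\ell\delta_1^2/4}{2S_\ell+2S_\ell/3}\Big)\le\frac\beta{J+1}.$$

Let $\bar v(s)\in[-1,1]$ be the mean of $\hat v_{2^J}$ on $M_g(s)$. The unclipped means telescope to $\nu(w_u\bar v)$. Thus, with probability at least $1-\beta$,
$$|\hat{\mathcal T}g(u)/(4h)-\nu(w_u\bar v)|\le\delta.$$
Lemma 1 gives $|\nu(w_u\bar v)-P_u\bar v|\le\delta$, and Lemma 2 gives $|\bar v-V_g/(4h)|\le\delta$. Adding these three errors proves the error bound.

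The number of calls is at most
$$7A\sum_\ell n_\ell4^\ell=O\big(A4^J+AN\Lambda^2(J+1)^3\log(\Lambda/\beta)\big).$$
This has the stated order, because $J+1\le\Lambda$, $2^J=O(\Lambda/\delta)$ and $N\ge\delta^{-2}$. ∎

## D Convergence analysis of CEPO

The operator $\mathcal T$ is monotone and satisfies $\mathcal T(g+c)=\mathcal Tg+\gamma c$ for constants $c$. The map $g\mapsto V_g$ has the same two properties. Since $|P_uV-P_{u'}V|\le\rho\operatorname{sp}(V)$ and $\gamma\rho=1-1/h$,
$$\operatorname{sp}(\mathcal Tg-\mathcal Tg')\le(1-\tfrac1h)\operatorname{sp}(g-g'),\qquad\operatorname{sp}(\mathcal Tg)\le2+(1-\tfrac1h)\operatorname{sp}(g).\tag{5}$$

**Lemma 3.** *Suppose $\tilde g_0=0,\tilde g_1,\dots,\tilde g_{2K}$ vanish at $u_0$, have span at most $3h$, and satisfy*
$$\|\tilde g_{k+1}+\lambda_k-\mathcal T\tilde g_k\|_\infty\le\eta.\tag{6}$$
*Then their envelopes $\tilde g^\pm$, defined as in (2), satisfy*
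$$\tilde g^-\le\tilde g^+,\qquad\mathcal T\tilde g^+\ge\tilde g^+-11\eta,\qquad\mathcal T\tilde g^-\le\tilde g^-+11\eta.$$
*For $K\le k<2K$, the function $g=\tilde g_k+H\lambda_k$ satisfies $\|\mathcal Tg-g\|_\infty\le6h\eta$.*

*Proof.* By (5) and (6),
$$\operatorname{sp}(\tilde g_{k+j+1}-\tilde g_{k+1})\le(1-\tfrac1h)\operatorname{sp}(\tilde g_{k+j}-\tilde g_k)+4\eta.$$
Iterating from $k=0$ shows that the difference of any two of $\tilde g_K,\dots,\tilde g_{2K}$ has span at most $3h\delta+4h\eta\le\zeta$. The difference vanishes at $u_0$, so its sup norm is also at most $\zeta$. The last claim follows from (6) and $1+\gamma H=H$.

Put $G_j=\tilde g_{K+j}+o_{K+j}$. Then $\|G_{j+1}-\mathcal TG_j\|_\infty\le\eta$ and $\|G_K-G_0\|_\infty\le\zeta$. For $0\le j<K$, monotonicity gives
$$\mathcal T\tilde g^+\ge G_{j+1}-\eta+\gamma\frac{j\zeta}K\ge G_{j+1}+\frac{(j+1)\zeta}K-\Big(\eta+\frac\zeta K+\frac\zeta H\Big).$$
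The last bracket is at most $11\eta$, since $K,H\ge h$. Maximize over $j$, using $G_K+\zeta\ge G_0$ for $j=K-1$. This proves the bound for $\tilde g^+$. The bound for $\tilde g^-$ is symmetric, and $\tilde g^-\le G_0\le\tilde g^+$. ∎

*Proof of Theorem 2.* The costs follow by applying Theorem 1 $2K$ times. Its error bound is pointwise in $u$, so we must also show that an opponent cannot exploit the points where it fails.

**Step 1: the exceptional set.** Define
$$B_k=\{u:|\hat{\mathcal T}g_k(u)-\mathcal Tg_k(u)|>12h\delta\},\qquad B=\bigcup_{k<2K}B_k,$$
and let $\phi(s)=\max_{a,b}\Pr(\hat u\in B\mid s,a,b)$, where the probability is over a fresh call. Each run of Algorithm 2 uses fresh samples, so each fixed $u$ lies in $B$ with probability at most $2K\beta$. By Fubini's theorem, $\mathbb E\phi(s)\le\delta/N$ for every $s$.

By Markov's inequality, with probability at least $1-2\delta$ we have both $u_0\notin B$ and $\nu(\phi^2)\le\nu(\phi)\le1/N$. Work on this event. The design property gives
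$$P_u\phi\le\delta\qquad\text{for all }u.\tag{7}$$

**Step 2: repairing the critics.** Set $\tilde g_0=0$. Let $\tilde g_{k+1}=\operatorname{clip}_{3h}(\mathcal Tg_k-\lambda_k)$ on $B_k$, and $\tilde g_{k+1}=g_{k+1}$ elsewhere. Then $\tilde g_k(u_0)=0$ and $|g_k-\tilde g_k|\le6h\mathbf 1_B$. Hence $|V_{g_k}-V_{\tilde g_k}|\le6h\phi$, and (7) gives $\|\mathcal Tg_k-\mathcal T\tilde g_k\|_\infty\le6h\delta$. Therefore
$$\|\tilde g_{k+1}-\operatorname{clip}_{3h}(\mathcal T\tilde g_k-\lambda_k)\|_\infty\le\eta,\qquad|\lambda_k-\mathcal T\tilde g_k(u_0)|\le\eta.$$

Suppose $\operatorname{sp}(\tilde g_k)\le3h$. Then (5) gives $\operatorname{sp}(\mathcal T\tilde g_k)\le3h-1$. Since $\eta\le1/2$, the clipping in the last display is inactive and $\operatorname{sp}(\tilde g_{k+1})\le3h$. By induction, Lemma 3 applies. We also have $|g^\pm-\tilde g^\pm|\le6h\mathbf 1_B$.

**Step 3: the policies.** Player 1's policy is $\overline\pi(s)=\mathbb E\bar x$, averaged over execution. For a critic $g$, write
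$$W_g(s)=\min_b\sum_a\overline\pi(a|s)Q_g(s,a,b).$$
Lemma 2 gives $W_{g^+}\ge V_{g^+}-4h\delta$. Consequently
$$W_{\tilde g^+}\ge V_{\tilde g^+}-4h\delta-12h\phi.$$
By (7) and Lemma 3, $P_uW_{\tilde g^+}\ge\tilde g^+(u)-12\eta$ for all $u$.

The map sending $g$ to $u\mapsto P_uW_g$ is a monotone $\gamma$-contraction that shifts constants by the factor $\gamma$. By the Bellman equation for the best response, its fixed point is $g^\circ(u)=P_uV^{\overline\pi,*}$, and $W_{g^\circ}=V^{\overline\pi,*}$. Iterating the last inequality gives $g^\circ\ge\tilde g^+-12H\eta$. Thus
$$V^{\overline\pi,*}\ge V_{\tilde g^+}-12H\eta-4h\delta-12h\phi.$$

The symmetric bound holds for player 2, and $V_{\tilde g^-}\le V_{\tilde g^+}$. Outside the event of Step 1, the gap is at most $2H$. The expected gap at any state is therefore at most
$$24H\eta+8h\delta+24h\delta+4H\delta\le468hH\delta\le\epsilon.$$

For a single iterate, repeat Step 3 with $\tilde g_k+H\lambda_k$ in place of both envelopes. The residual $11\eta$ becomes $6h\eta\le11h\eta$, which gives the bound $h\epsilon$. ∎

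## E The lower bound

*Proof of Theorem 3.* **Step 1: the games.** Each state has a mark $Z(s)\in\{0,1\}$, and a marked state has one special action $b(s)$. The reward is $-1$ if $s$ is marked and $b=b(s)$, and is $0$ otherwise. Transitions will not depend on $b$, so a best response of player 2 yields stage reward $-Z(s)$.

Given $\Delta:\mathcal S\to[0,1]$ and $\omega\in\{0,\pm1\}$, define an ideal experiment. When a state is first probed, it is independently marked with probability $\frac12+\frac\omega4\Delta(s)$, and its special action is drawn uniformly. Experiment $0$ does not depend on $\Delta$. Pad training to exactly $n$ probes.

- In case (a), all transitions follow a fixed law $P_{u_0}$, except at one state chosen in Step 3. Put $\bar n=n$ and $\Gamma=\gamma$.
- In case (b), action $a$ always leads to $P_a$, where $a\mapsto P_a$ maps onto $\mathcal P$. After training, run player 1's procedure from the given state $s_0$ until an independent time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. At each visited state, reveal all rewards using $A$ probes. Put $\hat a=a_\tau$, $\bar n=n+AH$ and $\Gamma=\gamma H$.

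In both cases, let $\bar n\nu$ be the expected counting measure of probed states in experiment $0$. Then $\nu$ is a probability measure.

**Step 2: information per probe.** Consider a state with mark probability $z\in[\frac14,\frac34]$, at which $j<A$ distinct actions have been probed without success. A new action is special with probability $\chi(z)=z/(A-jz)$. We have
$$\chi\ge\frac1{4A},\qquad1-\chi\ge\frac14,\qquad0\le\chi'\le\frac{16}A.$$
All other probes have predetermined answers. The bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}$ and the chain rule give
$$\mathrm{KL}(\text{experiment }0\,\|\,\text{experiment }\pm1)\le256\,\bar n\,\nu(\Delta^2)/A.$$
Put $N_0=2048\bar n/A$. If $\nu(\Delta^2)\le1/N_0$, Pinsker's inequality and the triangle inequality place experiments $+1$ and $-1$ within total variation $1/2$.

**Step 3: choosing the perturbation.** Suppose the theorem fails, that is, $\mathcal N(\delta)>N:=8N_0/\rho^2$. We find $\Delta$ and $P,P'\in\mathcal P$ with
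$$\nu(\Delta^2)\le1/N_0,\qquad P\Delta-P'\Delta>\delta/2.\tag{8}$$

If $N_0\le\rho^2/\delta^2$, choose $P,P'$ and a set $E$ with $P(E)-P'(E)>\rho/2$, and take $\Delta=(\delta/\rho)\mathbf 1_E$.

Otherwise fix any $P'$. The measure $(\nu+P')/2$ is not an $(N,\delta)$-design. So some $\Delta$ and $P$ satisfy $P\Delta>\delta$ and $\nu(\Delta^2)+P'(\Delta^2)\le2/N$. Then $P'\Delta\le\sqrt{2/N}<\delta/2$, which proves (8).

Rounding $\Delta$ down to a sufficiently fine grid preserves (8), so we may assume it takes finitely many values.

In case (a), now choose $s_0$ with $\nu(\{s_0\})=0$. Training almost surely avoids $s_0$ in all three experiments, since their transcript laws are mutually absolutely continuous. Give $s_0$ zero rewards, let one action lead to $P$, and let the others lead to $P'$. Denote these laws by $P_a$, and let $\hat a$ be player 1's action at $s_0$. Calls at $s_0$ reveal nothing about $\omega$.

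**Step 4: passing to Borel games.** Take a refining sequence of finite Borel partitions that separates points and refines the level sets of $\Delta$. For each partition, draw one mark and one special action per cell, independently and with the probabilities above. Every realization is a valid exact model.

This experiment can be coupled with the ideal one until two distinct probed states share a cell. There are almost surely finitely many probes, so the probability of that event tends to zero along the sequence.

The finitely many laws $P_a$ are atomless, so their largest cell masses also tend to zero. Hence $P_aZ\to\frac12+\frac\omega4P_a\Delta$ in $L^2$.

**Step 5: the loss.** In both cases, averaging over the game and the learner gives
$$\epsilon\ge\mathbb E[V^*(s_0)-V^{\overline\pi,*}(s_0)]=\Gamma\,\mathbb E\big[P_{\hat a}Z-\min_aP_aZ\big].$$
Passing to the limit for $\omega=\pm1$ and adding,
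$$2\epsilon\ge\frac\Gamma4\Big(\mathbb E_{+}\big[P_{\hat a}\Delta-\min_aP_a\Delta\big]+\mathbb E_{-}\big[\max_aP_a\Delta-P_{\hat a}\Delta\big]\Big).$$
The two integrands are nonnegative, and their sum exceeds $\delta/2$ by (8). The two laws of $\hat a$ overlap in mass at least $1/2$. Thus $2\epsilon>\Gamma\delta/16=2\epsilon$, a contradiction. ∎

## F The Gaussian design number

*Proof of Theorem 4.* **The design.** Let $q=p/(p-1)$ and $\nu_\theta=\mathsf N(0,\theta I_d)$. A Gaussian integral shows that the objective in (3) is
$$\psi(p,\theta)=pL+D_q(P_u\|\nu_\theta),\qquad\|u\|=R,$$
where $D_q(P\|\nu)=\frac1{q-1}\log\nu((dP/d\nu)^q)$ is the Rényi divergence. This divergence increases with $\|u\|$. Since $\Delta^p\le\Delta^2$, Hölder's inequality gives
$$P_u\Delta\le\big(e^{D_q(P_u\|\nu_\theta)}\nu_\theta(\Delta^2)\big)^{1/p}.$$
So $\nu_\theta$ is an $(e^{\psi(p,\theta)},e^{-L})$-design.

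**The minimizer.** We have $D_q\ge0$, and the bracket in (3) is at least $\log\theta-1$. The minimum is therefore attained. Put
$$\kappa=\frac{(p-1)\theta}{p\theta-1}\le1,\qquad\mu=\frac{p\theta}{p\theta-1}\le2,\qquad\tilde P=\mathsf N(\mu u,\kappa I_d),$$
$$D=\mathrm{KL}(\tilde P\|P_u)=\tfrac12(\mu-1)^2R^2+\tfrac d2(\kappa-1-\log\kappa).$$
Differentiation gives
$$\partial_\theta\psi=\frac{d(\theta-\kappa)-\mu^2R^2}{2\theta^2},\qquad\partial_p\psi=L-D.$$

The first derivative is negative at $\theta=1$, so the minimizer satisfies $\theta=\kappa+\mu^2R^2/d$. It also satisfies $D\le L$, with equality if $p>2$.

The density of $\tilde P$ is proportional to $P_u^q\nu_\theta^{1-q}$, which gives $D_q(P_u\|\nu_\theta)=\mathrm{KL}(\tilde P\|\nu_\theta)-pD$. Hence
$$\Psi(L)=I+2(L-D),\qquad I=\mathrm{KL}(\tilde P\|\nu_\theta)=\frac d2\log\Big(1+\frac{\mu^2R^2}{d\kappa}\Big).\tag{9}$$

**The explicit bounds.** Since $D_q(P_u\|\nu_\theta)\ge\mathrm{KL}(P_u\|\nu_\theta)\ge\mathsf C$, we have $\Psi\ge\mathsf C+2L$. Taking $\theta=1+R^2/d$ and using $\log\kappa\le\kappa-1$ gives, for every $p\ge2$,
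$$\Psi(L)\le pL+\mathsf C+\frac{R^2}{2(p\theta-1)}\le pL+\mathsf C+\frac{\min\{\mathsf C,d/2\}}{p-1}.\tag{10}$$
For $L\le\mathsf C$, the choice $p=1+\sqrt{\mathsf C/L}$ gives $(\sqrt{\mathsf C}+\sqrt L)^2$.

Taking $\theta=1$ and minimizing over $p$ gives $\Psi\le\Psi_\infty$. For the reverse bound, the bracket in (3) is nonnegative, being a multiple of $D_q(P_0\|\nu_\theta)$. At the minimizer $\theta\le1+4R^2/d$, so
$$p\theta-1\le(p-1)(2\theta-1)\le(p-1)(1+8R^2/d).$$
This gives $\Psi\ge\Psi_\infty/(1+8R^2/d)$.

**Lower bound by cones.** Work at the minimizer, and let $\nu$ be arbitrary. For $\|u\|=R$, split $s$ into its coordinate $s_\parallel$ along $u$ and its orthogonal part $s_\perp$. Define
$$E_u=\{s:s_\parallel>t\|s_\perp\|\},\qquad t=\mu R/\sqrt{d\kappa}.$$
Under $\tilde P$, the events $s_\parallel>\mu R$ and $\|s_\perp\|^2\le d\kappa$ are independent. Each has probability at least $1/2$, because the median of a chi-square variable is at most its mean. So $\tilde P(E_u)\ge1/4$.

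Under $\tilde P$, the variable $\log(d\tilde P/dP_u)$ has mean $D$ and variance
$$\tfrac d2(1-\kappa)^2+\kappa(\mu-1)^2R^2\le2D.$$
By Chebyshev's inequality, it exceeds $D+4\sqrt L$ with probability at most $1/8$. Therefore $P_u(E_u)\ge\frac18e^{-D-4\sqrt L}$.

A spherical cap of angle $\varphi\le\pi/2$ has normalized area at most $\sin^{d-1}\varphi$. For $d\ge2$, this follows by substituting $x=y\sin\varphi$ in $\int_0^{\sin\varphi}x^{d-2}(1-x^2)^{-1/2}dx$; for $d=1$ it is trivial. Averaging over the direction of $u$, we find a $u$ with
$$\nu(E_u)\le(1+t^2)^{-(d-1)/2}=e^{-(1-1/d)I}.$$
Take $\Delta=e^{D-L}\mathbf 1_{E_u}$. Then $P_u\Delta>e^{-L-4\sqrt L-3}$, while (9) gives $\nu(\Delta^2)\le e^{-\Psi+\Psi/d}$.

**Lower bound by balls.** Let $E'_u=\{s:\|s-u\|^2\le d\}$, so $P_u(E'_u)\ge1/2$. Averaging over $u$ uniform in the ball of radius $R$, we find a $u$ with
$$\nu(E'_u)\le\min\{1,d/R^2\}^{d/2}\le2^{d/2}e^{-\mathsf C}.$$
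Take $\Delta=e^{-L}\mathbf 1_{E'_u}$. Then $P_u\Delta\ge e^{-L}/2$, while (10) with $p=2$ gives $\nu(\Delta^2)\le e^{-\Psi+d}$.

The two constructions together show that
$$\log\mathcal N(e^{-L-4\sqrt L-3})\ge\Psi-\min\{\Psi/d,\,d\}\ge\Psi-\sqrt\Psi.\qquad∎$$

## G Proofs of the corollaries

*Proof of Corollary 1.* No probability law is invariant under a nonzero translation, so $\rho>0$.

If $\xi$ has a density, translation is continuous in total variation. Thus $\mathcal P$ has a finite $\delta/2$-net, of some size $k$. By Cauchy–Schwarz, the uniform mixture of the net is a $(4k/\delta^2,\delta)$-design, and Theorem 2 applies.

Otherwise $\xi$ gives mass $c>0$ to a Lebesgue-null set $E$. For every $\nu$, Fubini's theorem gives $\nu(E+u)=0$ for almost every $u$. Hence $\mathcal N(\delta)=\infty$ for $\delta<c$.

For Gaussian noise with unbounded means, $\nu(E'_u)\to0$ as $\|u\|\to\infty$, so $\mathcal N(\delta)=\infty$ for $\delta<1/2$. In both of these cases, Theorem 3(a) rules out an accurate learner for small $\epsilon$. ∎

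*Proof of Corollary 2.* (i) Here $h=O_R(1)$, and Theorem 4 gives $\mathcal N(\delta)\le e^{R^2}\delta^{-2}$. Theorem 2 supplies the upper bounds. For the lower bound, apply Theorem 3(b) to two antipodal means and use $\mathcal N(\delta)\ge\delta^{-2}$. This gives $n^*\ge A(c_RH^2/\epsilon^2-H)$ for some $c_R>0$. The second term is negligible for small $\epsilon$.

(ii) The function $\Psi$ is nondecreasing and at least $2L$. Since $D_q\ge0$, the ratio $\Psi(L)/L$ is nonincreasing. Changing $L$ by $O(\sqrt L)$ therefore changes $\Psi$ by a factor $1+O(L^{-1/2})$. The terms $\sqrt\Psi$ and $\log\Psi$ are also $O(\Psi/\sqrt L)$. Since $\rho>1/2$ for $R\ge1$, the claim follows from Theorems 2, 3(a) and 4. ∎

*Proof of Corollary 3.* Put $\varepsilon_0=\epsilon/(8H^2)$ and $m=\lceil8d+2R+16\log(1/\varepsilon_0)\rceil$. Let $\hat u$ be the projection of $\bar s$ onto the ball of radius $R+\frac12$, and let $P_u=\mathsf N(u,(1-1/m)I_d)$. Together with one simulated reward, this defines a game satisfying Assumption 1. Its signal-to-noise ratio is at most
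$$\frac{R+1/2}{\sqrt{1-1/m}}\le(R+\tfrac12)(1+\tfrac1m)\le R+1.$$

Gaussian concentration gives $\Pr(\|\bar s-f\|>\frac12)\le\varepsilon_0$. By (4), the transitions of this game are within total variation $\varepsilon_0$ of the true ones. The value of any stationary policy pair therefore changes by at most $2H^2\varepsilon_0$, and the gap in (1) by at most $4H^2\varepsilon_0=\epsilon/2$. Applying Theorem 2 to this game with accuracy $\epsilon/2$ completes the proof. ∎
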